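\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,cite,amsmath,amssymb,amsthm,hyperref}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Asynchronous Generalized AdaGrad:\\ Arbitrary Delays and the Optimality of the Square Root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized AdaGrad (G-AdaGrad) replaces the square root in AdaGrad by a power $\alpha\in(0,1)$. With fresh gradients, every exponent converges on smooth non-convex problems. We determine exactly what happens when the gradients are stale and the algorithm is not told their age. With $n$ workers and arbitrary delays, untuned G-AdaGrad drives the gradient to zero. The worst-case number of iterations needed to reach gradient norm $\epsilon$ is of order $n^{1/\alpha}\epsilon^{-2}$ for $\alpha<1/2$, $n^2\log^2 n\,\epsilon^{-2}$ for $\alpha=1/2$, and $n^{1/(1-\alpha)}\epsilon^{-2}$ for $\alpha>1/2$. Thus the square root is the unique best exponent. For the sum of squared gradients, it is also optimal up to $\log^2 n$ among all deterministic methods that know neither $n$ nor the delays. When the number of workers grows with time, we give necessary and sufficient conditions for convergence. With stochastic gradients, we show that AdaGrad tolerates arbitrary delays, and that an initialization depending only on $n$ removes $n$ from the leading term of its rate.
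\end{abstract}

\section{Introduction}
\label{sec:intro}

We study the problem
\begin{align}
\min_{x\in\R^d} f(x), \label{eqn:opt}
\end{align}
for a smooth, possibly non-convex {\em objective function} $f$ whose gradients are computed by several workers. A server holds the current estimate. Each worker reads the estimate, computes a gradient, and returns it some time later. The server applies that gradient at once, although the estimate may have changed many times since it was read.

AdaGrad~\cite{duchi2011,mcmahan2010} divides each coordinate of the gradient by the square root of its accumulated squares. Chakrabarti and Chopra~\cite{cc2021} proposed the state-space model
\begin{align}
\dot v_i=(\nabla_i f(x))^2,\qquad \dot x_i=-\nabla_i f(x)/v_i^{\alpha},\qquad \alpha\in(0,1), \label{eqn:flow}
\end{align}
which they named G-AdaGrad; exponents above $1/2$ had appeared in~\cite{li2019}. They showed that $f(x)+\sum_i v_i^{1-\alpha}/(1-\alpha)$ is conserved, and deduced that $\nabla f(x(t))\to0$. Their experiments favored small $\alpha$, and they concluded that $\alpha=1/2$ is not the best choice. In discrete time with fresh gradients, every $\alpha\in(0,1)$ has complexity $O(\epsilon^{-2})$~\cite{gratton2022}. Distributed learning is one of the motivations given in~\cite{cc2021}, but neither~\eqref{eqn:flow} nor its extension~\cite{cc2022} contains a delay. We ask how much asynchrony this controller can absorb, and which exponent absorbs the most.

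The question also arises in practice. Dean et al.~\cite{dean2012} reported that AdaGrad made asynchronous training much more robust. Guarantees for adaptive step-sizes under delays were then developed for convex problems~\cite{duchi2013,mcmahan2014,aviv2021}. Recently, Gratton and Toint~\cite{gratton2026} proved convergence rates for a class of block-asynchronous adaptive methods with stochastic gradients.

More is known about step-sizes that do not adapt to the gradients. The classical theory takes a step inversely proportional to the largest delay~\cite{bertsekas1989}, and a suitably diminishing step handles delays of prescribed growth~\cite{zhou2018}. The largest delay can be removed from the rate by discarding gradients computed far from the current estimate~\cite{cohen2021}. It can also be removed by shrinking the step according to the observed delay, or by assuming bounded gradients~\cite{mishchenko2022,koloskova2022}. The closest result to our upper bounds is~\cite{constant2026}, which shows that a suitably tuned constant step-size gives a rate governed by the number of workers, whatever the delays. We know of no earlier work that finds the exact cost of asynchrony for an untuned adaptive method, or a necessary and sufficient condition for its convergence.

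\subsection{Summary of Our Contributions}

Define
\begin{align}
\rho_\alpha(n)=\begin{cases} n^{1/\alpha}, & 0<\alpha<1/2,\\ n^2\log^2(2n), & \alpha=1/2,\\ n^{1/(1-\alpha)}, & 1/2<\alpha<1.\end{cases} \label{eqn:rho}
\end{align}
\begin{itemize}
\item With $n$ workers of arbitrary speeds, G-AdaGrad satisfies $\sum_k\norm{\nabla f(x_k)}^2=O(\rho_\alpha(n))$ for every step-size (Theorem~\ref{thm:upper}). Its worst-case complexity is $\Theta(\rho_\alpha(n)\epsilon^{-2})$, including the logarithm at $\alpha=1/2$ (Theorem~\ref{thm:lower}).
\item With $N(k)$ workers at time $k$, the gradient is guaranteed to vanish if and only if $N$ is bounded. It is guaranteed to vanish along a subsequence if and only if
\begin{align}
\sup_{K\ge1}\ \frac{\sum_{k=1}^K k^{-\alpha}/N(k)}{\sum_{k=1}^K k^{-2\alpha}}=\infty \label{eqn:test}
\end{align}
(Theorem~\ref{thm:exact}). For delays of order $k^\theta$, the threshold is $\theta=\min\{\alpha,1-\alpha\}$.
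\item For every deterministic method that is told neither $n$ nor the delays, the worst-case sum of squared gradients is $\Omega(n^2)$ (Theorem~\ref{thm:all}). Knowing $n$ reduces this to $O(n)$.
\item Stochastic AdaGrad converges under arbitrary delays. If its accumulators start at $n^4$, the leading term of its rate does not grow with $n$ (Theorem~\ref{thm:noise}).
\end{itemize}
Our convergence results differ from the earlier ones in the following ways.
\begin{enumerate}
\item The objective need not be convex, unlike~\cite{duchi2013,mcmahan2014,aviv2021}.
\item The server uses neither the age of a gradient nor the point where it was computed, and gradients need not be bounded. The guarantees in~\cite{cohen2021,mishchenko2022,koloskova2022} that avoid the largest delay use at least one of these.
\item No parameter has to be tuned to the smoothness constant, as a constant step-size~\cite{constant2026} must be.
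\end{enumerate}

\section{Asynchronous Generalized AdaGrad}
\label{sec:upper}

We use two assumptions throughout. The initial estimate is denoted by $x_1$.

\begin{assumption}\label{as:1}
There is a finite $\Delta$ with $f(x_1)-\inf f\le\Delta$.
\end{assumption}
\begin{assumption}\label{as:2}
The function $f$ is differentiable, and $\nabla f$ is $L$-Lipschitz in the Euclidean norm.
\end{assumption}

\subsection{Description of Asynchronous G-AdaGrad}

Fix $\alpha\in(0,1)$, $\eta>0$ and $v_0>0$. A {\em schedule} is a sequence of integers $r(k)\in\{1,\ldots,k\}$, $k\ge1$. At iteration $k$ the server receives $g_k=\nabla f(x_{r(k)})$. Starting from $v_{0,i}=v_0$, for each coordinate $i$ it sets
\begin{align}
v_{k,i}=v_{k-1,i}+g_{k,i}^2,\qquad s_{k,i}=\eta\, v_{k,i}^{-\alpha},\qquad x_{k+1,i}=x_{k,i}-s_{k,i}\,g_{k,i}. \label{eqn:algo}
\end{align}
As in standard AdaGrad, the accumulator includes the current gradient. The explicit Euler scheme in~\cite{cc2021} uses the previous accumulator instead.

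The {\em delay} at iteration $k$ is $k-r(k)$. We place no bound on it. We only count the gradients that are in flight at each time. Given a non-decreasing sequence $N$ of positive integers, we call $r$ an {\em $N$-schedule} if
\begin{align}
\#\{k:\ r(k)\le l\le k\}\le N(l)\qquad\text{for every } l\ge1. \label{eqn:conc}
\end{align}
The intervals $[r(k),k]$ handled by one worker are disjoint. So $n$ workers always produce an $N$-schedule with $N\equiv n$, which we call an {\em $n$-schedule}. The only $1$-schedule is the synchronous one, $r(k)=k$.

We write
\begin{align*}
G_k=\nabla f(x_k),\qquad h_k=G_{r(k)},\qquad p_k=x_{k+1}-x_k,\qquad Q_K=\sum_{k=1}^K\norm{p_k}^2.
\end{align*}
Thus $g_k=h_k$ until noise is added in Section~\ref{sec:noise}.

\subsection{Convergence of Asynchronous G-AdaGrad}

\begin{theorem}\label{thm:upper}
Consider algorithm~\eqref{eqn:algo} under Assumptions~\ref{as:1}--\ref{as:2}. There is a constant $C$, depending only on $\alpha,\eta,v_0,d,L,\Delta$, such that for every $N$-schedule and every $K\ge1$,
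\begin{align}
\sum_{k=1}^K\left(\norm{\nabla f(x_k)}^2+\norm{g_k}^2\right)\le C\rho_\alpha(N(K)). \label{eqn:upper}
\end{align}
In particular, $\nabla f(x_k)\to0$ for every $n$-schedule.
\end{theorem}

The usual bound on the error $G_k-h_k$ adds up the steps taken during the delay, and so grows with the delay. We use a different observation. While one worker is slow, the others deliver many recent gradients. Some of these are computed near the start of the long delay and some near its end, so they control both $h_k$ and $G_k$. The result is a sampled form of the classical Agmon interpolation inequality. It holds for any sequence of points $x_k$.

\begin{lemma}\label{lem:interp}
For an $N$-schedule, let $I_k=\{r(k),\ldots,k-1\}$, and define $a_{k,i},b_{k,i}\ge0$ by
\begin{align*}
a_{k,i}^2=\frac{1}{8N(k)}\sum_{l\in I_k}h_{l,i}^2,\qquad b_{k,i}^2=34N(k)\sum_{l\in I_k}(G_{l+1,i}-G_{l,i})^2 .
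\end{align*}
Then $|G_{k,i}-h_{k,i}|\le a_{k,i}+b_{k,i}$. Moreover, for any numbers $u_l\ge0$,
\begin{align}
\sum_{k=1}^K\frac1{N(k)}\sum_{l\in I_k}u_l\le\sum_{l=1}^Ku_l, \label{eqn:count}
\end{align}
and under Assumption~\ref{as:2},
\begin{align}
\sum_{k=1}^K\sum_{i=1}^d\frac{b_{k,i}^2}{N(k)}\le34L^2\sum_{l=1}^KN(l)\norm{p_l}^2. \label{eqn:bsum}
\end{align}
\end{lemma}

\begin{proof}
Fix $k$ and $i$, drop the index $i$, and put $n=N(k)$. If $|I_k|\le34n$, then $|G_k-h_k|\le\sum_{l\in I_k}|G_{l+1}-G_l|\le b_k$ by the Cauchy--Schwarz inequality.

Otherwise, let $A_1$ consist of the first $17n$ elements of $I_k$, and $A_2$ of the last $17n$. These windows are disjoint. Let $t$ be the first element of $A_j$. By~\eqref{eqn:conc}, at most $N(t)\le n$ indices $l\in A_j$ have $r(l)<t$. So at least $16n$ indices $l\in A_j$ have $r(l)\in A_j$. Among them, choose $l_j$ with the smallest $|h_l|$. Then $h_{l_j}^2\le\frac1{16n}\sum_{l\in A_j}h_l^2$, and hence
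\begin{align*}
|h_{l_1}|+|h_{l_2}|\le\sqrt{2(h_{l_1}^2+h_{l_2}^2)}\le a_k.
\end{align*}
Since $h_{l_j}=G_{r(l_j)}$ with $r(l_j)\in A_j$, we also have
\begin{align*}
|G_{r(k)}-h_{l_1}|+|G_k-h_{l_2}|\le\sum_{l\in A_1\cup A_2}|G_{l+1}-G_l|\le b_k .
\end{align*}
The triangle inequality gives the first claim.

By~\eqref{eqn:conc}, each $l$ lies in at most $N(l)$ of the sets $I_k$, and $N(k)\ge N(l)$ for each such $k$. Exchanging the order of summation gives~\eqref{eqn:count}. Together with $\norm{G_{l+1}-G_l}\le L\norm{p_l}$, the same exchange gives~\eqref{eqn:bsum}.
\end{proof}

The next lemma is the asynchronous counterpart of the conservation law of~\eqref{eqn:flow}.

\begin{lemma}\label{lem:energy}
Let Assumption~\ref{as:2} hold and let $r$ be an $N$-schedule. Suppose that $p_{k,i}=-s_{k,i}h_{k,i}$, where $s_{k,i}>0$ is non-increasing in $k$ for each $i$. Then
\begin{align}
f(x_{K+1})+\frac12\sum_{k=1}^K\sum_{i=1}^d s_{k,i}h_{k,i}^2\le f(x_1)+7L\sum_{k=1}^KN(k)\norm{p_k}^2. \label{eqn:energy}
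\end{align}
\end{lemma}

\begin{proof}
Let $H=\sum_{k\le K}\sum_i s_{k,i}h_{k,i}^2$ and $P=\sum_{k\le K}N(k)\norm{p_k}^2$. Smoothness gives $f(x_{k+1})-f(x_k)\le G_k^Tp_k+\frac L2\norm{p_k}^2$. Summing and applying Lemma~\ref{lem:interp},
\begin{align*}
f(x_{K+1})-f(x_1)\le-H+\sum_{k,i}s_{k,i}a_{k,i}|h_{k,i}|+\sum_{k,i}b_{k,i}|p_{k,i}|+\frac L2P .
\end{align*}
Since $s_{k,i}\le s_{l,i}$ for $l\in I_k$, inequality~\eqref{eqn:count} with $u_l=s_{l,i}h_{l,i}^2$ gives $\sum_{k,i}s_{k,i}a_{k,i}^2\le H/8$. By the Cauchy--Schwarz inequality, the first sum above is at most $H/\sqrt8\le H/2$. By the Cauchy--Schwarz inequality and~\eqref{eqn:bsum}, the second is at most $\sqrt{34}\,LP$. Finally, $\sqrt{34}+1/2<7$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $n=N(K)$, $W_K=v_0+\sum_{k\le K}\norm{g_k}^2$, and $\Psi(w)=\int_{v_0}^wt^{-2\alpha}dt$. For $k\le K$ we have $v_{k,i}\le W_K$, so
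\begin{align}
\sum_{k\le K}\sum_i s_{k,i}g_{k,i}^2\ge\eta\,\frac{W_K-v_0}{W_K^{\alpha}}\ge\eta\left(W_K^{1-\alpha}-v_0^{1-\alpha}\right). \label{eqn:diss}
\end{align}
Also $p_{k,i}^2\le\eta^2(\Psi(v_{k,i})-\Psi(v_{k-1,i}))$, so
\begin{align}
Q_K\le\eta^2\sum_i\Psi(v_{K,i})\le\eta^2d\,\Psi(W_K). \label{eqn:Q}
\end{align}
Substituting both bounds in~\eqref{eqn:energy} yields
\begin{align}
W_K^{1-\alpha}\le v_0^{1-\alpha}+\frac{2\Delta}{\eta}+14\,nL\eta d\,\Psi(W_K). \label{eqn:master}
\end{align}
We solve this inequality in three cases.

If $\alpha<1/2$, then $\Psi(W_K)\le W_K^{1-2\alpha}/(1-2\alpha)$. Dividing~\eqref{eqn:master} by $W_K^{1-2\alpha}\ge v_0^{1-2\alpha}$ gives $W_K^\alpha=O(n)$.

If $\alpha>1/2$, then $\Psi$ is bounded, so $W_K^{1-\alpha}=O(n)$.

If $\alpha=1/2$, then $u=\sqrt{W_K/v_0}$ satisfies $u\le c+cn\log u$ for a constant $c\ge1$. Since $\log u\le u/(2cn)+\log(2cn)$, we get $u=O(n\log(2n))$.

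In each case, both $W_K$ and $n^2\Psi(W_K)$ are $O(\rho_\alpha(n))$. Finally, Lemma~\ref{lem:interp} gives $G_{k,i}^2\le3(h_{k,i}^2+a_{k,i}^2+b_{k,i}^2)$. By~\eqref{eqn:count} and~\eqref{eqn:bsum},
\begin{align}
\sum_{k\le K}\norm{G_k}^2\le4\sum_{k\le K}\norm{h_k}^2+102\,n^2L^2Q_K . \label{eqn:true}
\end{align}
Together with~\eqref{eqn:Q}, this proves~\eqref{eqn:upper}.
\end{proof}

For comparison, suppose that $n$ and $L$ are known, and take the constant step-size $1/(28nL)$. Then~\eqref{eqn:energy} and~\eqref{eqn:true} give
\begin{align}
\sum_{k\ge1}\norm{\nabla f(x_k)}^2=O(nL\Delta), \label{eqn:tuned}
\end{align}
which recovers the noiseless rate of~\cite{constant2026}. The next section shows that the gap between $n$ and $\rho_\alpha(n)$ is real.

\section{Limits of Asynchrony}
\label{sec:lower}

\subsection{Description of the Hard Instances}

Our instances have two coordinates, $y$ and $z$. Stale gradients make $z$ climb a staircase, because the workers only read it in the small dips between stairs. The height gained by $z$ lets $y$ descend a gentle slope for a long time, although $f$ is bounded below. Fitting a function to a prescribed trajectory is a standard device~\cite{drori2020}, and an ascent followed by a slow descent was used against untuned stochastic gradient descent in~\cite{yang2023}.

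Partition the iterations into consecutive blocks $m=0,1,\ldots$ of lengths $D_m\ge1$, and let $m(k)$ be the block containing $k$. In the {\em block schedule}, $r(k)$ is the first iteration of block $m(k)$. If $D_{m(k)}\le N(k)$ for all $k$, this is an $N$-schedule, and its delays satisfy $k-r(k)<N(k)$.

Choose slopes $\gamma_m\ge0$. Run the scalar recursion~\eqref{eqn:algo} from $z_1=0$ with the prescribed inputs $g_k=-\gamma_{m(k)}$, and call its iterates $z_k$. Let $\zeta_m$ and $w_m$ be the position and the accumulator just before the first update of block $m$. Let $\ell_m=\zeta_{m+1}-\zeta_m$. Then
\begin{align}
w_0=v_0,\qquad w_{m+1}=w_m+D_m\gamma_m^2,\qquad \ell_m\ge\eta D_m\gamma_m w_{m+1}^{-\alpha}. \label{eqn:block}
\end{align}

\begin{lemma}\label{lem:stairs}
Let $\lambda,U_0>0$. Suppose that
\begin{align}
\max\{\gamma_m,\gamma_{m+1}\}\le\lambda\ell_m\qquad\text{for all } m, \label{eqn:slope}
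\end{align}
and that either $\sum_m\ell_m=\infty$ or $\gamma_m=0$ for all large $m$. Use the block schedule and start at the origin.
\begin{enumerate}
\item[(a)] There is a function $U:\R\to[U_0,\infty)$ with $13\lambda$-Lipschitz derivative on which~\eqref{eqn:algo} generates the points $z_k$. On the middle half of $[\zeta_m,\zeta_{m+1}]$ we have $U'\ge2\lambda\ell_m$.
\item[(b)] Let $\epsilon>0$ and $K\le\infty$, and suppose that
\begin{align}
\frac{2\eta}{1-\alpha}\left((k-1)\epsilon^2\right)^{1-\alpha}\le U_0+\lambda\sum_{m<m(k)}\ell_m^2\qquad\text{for all }k\le K. \label{eqn:budget}
\end{align}
Then there is $f:\R^2\to\R$ with $\min f=0$, $f(0)=U_0+\gamma_0^2/\lambda$, and $(72\lambda+\epsilon^2/U_0)$-Lipschitz gradient, on which~\eqref{eqn:algo} has $\norm{\nabla f(x_k)}\ge\epsilon$ for all $k\le K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Set $U(0)=U_0+\gamma_0^2/\lambda$ and $U'=-\gamma_0$ on $(-\infty,0]$. For $\ell_m>0$ and $t\in[0,1]$, set
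\begin{align*}
U'(\zeta_m+t\ell_m)=-(1-t)\gamma_m-t\gamma_{m+1}+12\lambda\ell_m\min\{t,1-t\}.
\end{align*}
If some $\ell_m$ is zero, then~\eqref{eqn:slope} forces $\gamma_m$ and all later slopes to vanish, and we extend $U$ to the right of $\zeta_m$ as a constant. Thus $U'$ is continuous on $\R$, with $U'(\zeta_m)=-\gamma_m$. By induction, the algorithm receives the prescribed inputs and generates the points $z_k$.

By~\eqref{eqn:slope}, $U''\in[11\lambda,13\lambda]$ on the first half of each interval, and $U''\in[-13\lambda,-11\lambda]$ on the second half. For $t\in[1/4,3/4]$ we have $U'\ge3\lambda\ell_m-\lambda\ell_m$. Furthermore,
\begin{align*}
U(\zeta_{m+1})-U(\zeta_m)=3\lambda\ell_m^2-\tfrac12(\gamma_m+\gamma_{m+1})\ell_m\ge2\lambda\ell_m^2 .
\end{align*}
On the first half, strong convexity gives $U\ge U(\zeta_m)-\gamma_m^2/(22\lambda)$. The same bound holds on the second half, because $U$ is concave there and the bound holds at both ends. For $m\ge1$ we have $\gamma_m^2\le\lambda^2\ell_{m-1}^2$, and for $m=0$ the dip is covered by our choice of $U(0)$. Hence
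\begin{align}
U(z)\ge U_0+\lambda\sum_{q<m}\ell_q^2\qquad\text{for } z\in[\zeta_m,\zeta_{m+1}]. \label{eqn:height}
\end{align}
In particular $U\ge U_0$ on $\R$.

(b) Let $\chi(t)$ equal $1-t$ for $t\le\frac12$, $\frac12(\frac32-t)^2$ for $\frac12\le t\le\frac32$, and $0$ for $t\ge\frac32$. Define
\begin{align*}
f(y,z)=U(z)\,\chi(t),\qquad t=\epsilon y/U(z).
\end{align*}
Then $\min f=0$ and $f(0)=U(0)$. The gradient $\nabla f=(\epsilon\chi',\,(\chi-t\chi')U')$ is locally Lipschitz. Almost everywhere,
\begin{align*}
\nabla^2f=\frac{\chi''}{U}\begin{pmatrix}\epsilon\\-tU'\end{pmatrix}\begin{pmatrix}\epsilon\\-tU'\end{pmatrix}^{T}+(\chi-t\chi')\begin{pmatrix}0&0\\0&U''\end{pmatrix}.
\end{align*}
Here $0\le\chi-t\chi'\le1$, and $\chi''$ is the indicator of $(\frac12,\frac32)$. Since $U$ is non-negative and $U'$ is $13\lambda$-Lipschitz, $(U')^2\le26\lambda U$. Thus $\norm{\nabla^2f}\le\epsilon^2/U_0+\frac94\cdot26\lambda+13\lambda$, which gives the stated Lipschitz constant.

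Let $y_k$ be the iterates of the scalar recursion with $y_1=0$ and constant input $-\epsilon$. Then
\begin{align*}
\epsilon y_k=\eta\sum_{l=1}^{k-1}\frac{\epsilon^2}{(v_0+l\epsilon^2)^\alpha}\le\frac{\eta}{1-\alpha}\left((k-1)\epsilon^2\right)^{1-\alpha}.
\end{align*}
By~\eqref{eqn:budget} and~\eqref{eqn:height}, $\epsilon y_k\le U(z_k)/2$ for $k\le K$. Hence $\nabla f(y_k,z_k)=(-\epsilon,U'(z_k))$ for these $k$. By induction, $x_k=(y_k,z_k)$ for $k\le K$, and the claim follows.
\end{proof}

\subsection{Complexity with a Fixed Number of Workers}

\begin{theorem}\label{thm:lower}
Fix $\alpha\in(0,1)$ and $\eta,v_0,L,\Delta>0$. There is $c>0$ with the following property. For every sufficiently large $n$, and every $\epsilon>0$ that is sufficiently small given $n$, there are an $n$-schedule and a function on $\R^2$ satisfying Assumptions~\ref{as:1}--\ref{as:2} for which algorithm~\eqref{eqn:algo} has
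\begin{align*}
\norm{\nabla f(x_k)}\ge\epsilon\qquad\text{for all } k\le c\,\rho_\alpha(n)\,\epsilon^{-2}.
\end{align*}
\end{theorem}

\begin{proof}
Take $\lambda=L/144$, $U_0=\Delta/2$ and $D_m=n$. Let $M$ be the largest integer with $(2^Mv_0)^\alpha\le\lambda\eta n/2$. For large $n$ it is positive, and $2^M=\Theta(n^{1/\alpha})$. Put $\gamma_m^2=2^mv_0/n$ for $m<M$, and $\gamma_m=0$ for $m\ge M$.

By~\eqref{eqn:block}, $w_m=2^mv_0$ for $m\le M$, and $\lambda\ell_m\ge2\gamma_m$ for all $m$. Since $\gamma_{m+1}\le\sqrt2\gamma_m$, condition~\eqref{eqn:slope} holds. Again by~\eqref{eqn:block},
\begin{align*}
\sum_{m<M}\ell_m^2\ \ge\ \frac{\eta^2n}{4}\sum_{m<M}(2^mv_0)^{1-2\alpha}.
\end{align*}
In the three cases of~\eqref{eqn:rho}, the right side has order $n^{(1-\alpha)/\alpha}$, $n\log n$ and $n$, respectively. In each case this is the order of $\rho_\alpha(n)^{1-\alpha}$.

For small $\epsilon$, condition~\eqref{eqn:budget} holds for $k\le nM$ because of the term $U_0$. For $nM<k\le c\rho_\alpha(n)\epsilon^{-2}$ it holds because of the sum just estimated, with $c$ independent of $n$ and $\epsilon$. Apply Lemma~\ref{lem:stairs}(b). We have $f(0)=\Delta/2+v_0/(n\lambda)\le\Delta$ for large $n$, and $72\lambda+\epsilon^2/U_0\le L$ for $\epsilon^2\le L\Delta/4$.
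\end{proof}

By Theorem~\ref{thm:upper}, at most $C\rho_\alpha(n)\epsilon^{-2}$ iterates have gradient norm $\epsilon$ or more, so the two bounds match. The exponents on the two sides of $1/2$ lose for different reasons. For $\alpha<1/2$, the step-size takes too long to fall to the stable level $1/n$. For $\alpha>1/2$, stale gradients can raise $f$ by an amount of order $n$, and the step-size shrinks too fast to undo this quickly.

\subsection{Convergence with a Growing Number of Workers}

Fix $\alpha,\eta,v_0$ and $N$. We call a property of~\eqref{eqn:algo} {\em guaranteed} if it holds in every dimension, for every $N$-schedule, and for every $f$ and $x_1$ satisfying Assumptions~\ref{as:1}--\ref{as:2} with some $L$ and $\Delta$.

\begin{theorem}\label{thm:exact}
Let $\alpha\in(0,1)$ and $\eta,v_0>0$, and let $N$ be any non-decreasing sequence of positive integers.
\begin{enumerate}
\item[(a)] The property $\nabla f(x_k)\to0$ is guaranteed if and only if $N$ is bounded. If $N$ is unbounded, there is an instance on $\R$ with $\limsup_k|f'(x_k)|=\infty$.
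\item[(b)] The property $\liminf_k\norm{\nabla f(x_k)}=0$ is guaranteed if and only if~\eqref{eqn:test} holds. If~\eqref{eqn:test} fails, there is an instance on $\R^2$ with $\norm{\nabla f(x_k)}\ge1$ for all $k$.
\end{enumerate}
In both instances the delays satisfy $k-r(k)<N(k)$.
\end{theorem}

\begin{proof}
{\em Part (a).} Sufficiency is Theorem~\ref{thm:upper}. Suppose that $N$ is unbounded. Let $D_m$ be the value of $N$ at the first iteration of block $m$, so that $D_m$ is non-decreasing and unbounded. Choose $m_1<m_2<\cdots$ with $D_{m_j}\ge8^j$, and set
\begin{align*}
\gamma_m^2=\sum_{j:\,m_j\ge m}\frac{4^{m-m_j}\,2^{-j}}{D_{m_j}} .
\end{align*}
Then $\gamma_{m+1}\le2\gamma_m$ and $\sum_mD_m\gamma_m^2\le\frac43\sum_{j\ge1}2^{-j}<2$. With $s_*=\eta(v_0+2)^{-\alpha}$, inequality~\eqref{eqn:block} gives $\ell_m\ge s_*D_m\gamma_m$. Hence~\eqref{eqn:slope} holds with $\lambda=2/s_*$, and $\ell_{m_j}\ge s_*2^j$.

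Take $f=U$ from Lemma~\ref{lem:stairs}(a), with $U_0=1$. The increments $z_{k+1}-z_k$ are bounded. So for every large $j$, some iterate lies in the middle half of $[\zeta_{m_j},\zeta_{m_j+1}]$. There $f'\ge2\lambda\ell_{m_j}$, which tends to infinity.

{\em Sufficiency in part (b).} Suppose that $\liminf_k\norm{G_k}>0$ on some run. We show that~\eqref{eqn:test} fails. By~\eqref{eqn:conc}, $r(k)\to\infty$, so $\liminf_k\norm{g_k}>0$ as well. Thus $W_K\ge cK$ for all $K$ and some $c>0$.

If $\alpha<1/2$, Theorem~\ref{thm:upper} now gives $N(k)\ge c'k^\alpha$ for all $k$, with $c'>0$. So the ratio in~\eqref{eqn:test} is bounded.

Let $\alpha\ge1/2$. By~\eqref{eqn:energy} and~\eqref{eqn:diss}, there are $c',C'>0$ such that
\begin{align*}
\sum_{k=1}^K\left(N(k)\norm{p_k}^2-c'k^{-\alpha}\right)\ge-C'\qquad\text{for all }K.
\end{align*}
The weights $1/N(k)$ are non-increasing and at most one. Summation by parts against these weights gives
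\begin{align}
c'\sum_{k=1}^K\frac{k^{-\alpha}}{N(k)}\le Q_K+C'. \label{eqn:abel}
\end{align}
If $\alpha>1/2$, then $Q_K$ is bounded by~\eqref{eqn:Q}. If $\alpha=1/2$, then $|p_{k,i}|\le\eta$, so $\norm{g_k}=O(k)$, $W_K=O(K^3)$, and $Q_K=O(\log(2K))$. In both cases~\eqref{eqn:abel} shows that the ratio in~\eqref{eqn:test} is bounded.

{\em Necessity in part (b).} Suppose that the ratio is bounded. For $j\ge0$, call the iterations $2^j,\ldots,2^{j+1}-1$ {\em stage $j$}. Let $n_j$ be the largest power of two not exceeding $\min\{N(2^j),2^j\}$, and split stage $j$ into $2^j/n_j$ blocks of length $n_j$. The sequence $n_j$ is non-decreasing. We have
\begin{align*}
\frac{2^{j(1-\alpha)}}{n_j}\le\frac{2\cdot2^{j(1-\alpha)}}{N(2^j)}+2^{-j\alpha}\le4\sum_{2^{j-1}<k\le2^j}\frac{k^{-\alpha}}{N(k)}+2^{-j\alpha}.
\end{align*}
So there is a constant $C_1$ such that, for all $j$,
\begin{align}
\sum_{q=0}^j\frac{2^{q(1-\alpha)}}{n_q}\le C_1T_j,\qquad\text{where } T_j=\sum_{k=1}^{2^j}k^{-2\alpha}. \label{eqn:dyadic}
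\end{align}
Let $\kappa>0$ be a small constant. For a block $m$ in stage $j$, define recursively
\begin{align*}
\gamma_m=\kappa\,w_m^\alpha\sqrt{2^{-j\alpha}/n_j},\qquad\text{so that}\qquad w_{m+1}=w_m+\kappa^2w_m^{2\alpha}2^{-j\alpha}.
\end{align*}
Then $\Psi(w_{m+1})-\Psi(w_m)\le\kappa^22^{-j\alpha}$. Summing over the blocks and using~\eqref{eqn:dyadic} gives $\Psi(w_{m+1})\le\kappa^2C_1T_j$. Inequality~\eqref{eqn:dyadic} also gives $n_j\ge2^{j(1-\alpha)}/(C_1T_j)$. For small enough $\kappa$, these two bounds have the following consequences.
\begin{itemize}
\item If $\alpha<1/2$, then $T_j=O(2^{j(1-2\alpha)})$. So $w_{m+1}=O(2^j)$ and $n_j=\Omega(2^{j\alpha})$.
\item If $\alpha=1/2$, then $T_j\le1+j\log2$. So $w_{m+1}=O(2^{j/2})$ and $n_j=\Omega(2^{j/2}/(j+1))$.
\item If $\alpha>1/2$, then $T_j$ is bounded. So $w_{m+1}\le2v_0$.
\end{itemize}
In all cases there is a constant $C_2$ such that
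\begin{align}
w_{m+1}^\alpha\le C_2n_j\qquad\text{and}\qquad w_{m+1}\le2w_m. \label{eqn:regular}
\end{align}
For $\alpha\le1/2$, the second inequality follows from the recursion once $\kappa^2v_0^{2\alpha-1}\le1$.

Since $2^{-j\alpha}/n_j$ is non-increasing,~\eqref{eqn:regular} gives $\gamma_{m+1}\le2\gamma_m$. By~\eqref{eqn:block} and~\eqref{eqn:regular},
\begin{align*}
\ell_m\ge\eta\gamma_m/C_2\qquad\text{and}\qquad \ell_m^2\ge(\eta\kappa/2)^2\,n_j2^{-j\alpha}.
\end{align*}
The first bound gives~\eqref{eqn:slope} for every $\lambda\ge2C_2/\eta$. The second shows that stage $j$ contributes at least $(\eta\kappa/2)^22^{j(1-\alpha)}$ to $\sum_m\ell_m^2$. In particular, $\sum_m\ell_m=\infty$.

Take $\epsilon=U_0=1$. Condition~\eqref{eqn:budget} is trivial for $k=1$. For $k$ in stage $j\ge1$, its left side is at most $\frac{8\eta}{1-\alpha}2^{(j-1)(1-\alpha)}$. Its right side is at least $\lambda(\eta\kappa/2)^22^{(j-1)(1-\alpha)}$, from stage $j-1$ alone. So~\eqref{eqn:budget} holds with $K=\infty$ for a sufficiently large $\lambda$, and Lemma~\ref{lem:stairs}(b) gives the instance.
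\end{proof}

For $\alpha>1/2$, condition~\eqref{eqn:test} is simply $\sum_k k^{-\alpha}/N(k)=\infty$.

Theorem~\ref{thm:exact} also settles the model in which only the delays are restricted. Suppose that $k-r(k)\le Ak^\theta$, where $A>0$ and $0<\theta<1$. Then $r$ is an $N$-schedule with $N(l)=O(l^\theta)$. Conversely, the instances built for $N(k)=1+\lfloor Ak^\theta\rfloor$ obey this delay bound. Evaluating~\eqref{eqn:test}, we find that $\liminf_k\norm{\nabla f(x_k)}=0$ holds on all such runs exactly when
\begin{align*}
\theta<\alpha\le\tfrac12,\qquad\text{or}\qquad \alpha>\tfrac12\ \text{ and }\ \theta\le1-\alpha.
\end{align*}
AdaGrad is the only member of the family that tolerates every $\theta<1/2$.

\subsection{A Lower Bound for Every Deterministic Method}

We now show that the factor $n^2$ is not special to the form of~\eqref{eqn:algo}. One dimension suffices. A {\em method} is any sequence of maps $F_k:\R^k\to\R$, run as
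\begin{align*}
x_1=0,\qquad x_{k+1}=F_k(g_1,\ldots,g_k),\qquad g_k=f'(x_{r(k)}).
\end{align*}
It may have unlimited memory and may be designed for the values $L=\Delta=1$, but it is not given the schedule. Let $J(n)$ be the supremum of $\sum_{k\ge1}f'(x_k)^2$ over all $n$-schedules and all $f$ satisfying Assumptions~\ref{as:1}--\ref{as:2} with $L=\Delta=1$. Clearly $J(n)\ge J(1)>0$.

\begin{theorem}\label{thm:all}
Every method with $J(1)<\infty$ satisfies
\begin{align*}
J(n)\ge\frac{n^2}{256\,J(1)^2}\qquad\text{for all } n\ge8J(1).
\end{align*}
\end{theorem}

\begin{proof}
We answer every query with the same derivative, as in the one-dimensional lower bounds of~\cite{chewi2023}. Put $\epsilon=\sqrt{2J(1)/n}\le1/2$. Let $x_1,\ldots,x_n$ be the points generated when every input equals $-\epsilon$. Let $q$ be the number of indices $k\le n$ with $x_k>1/(2\epsilon)$.

We claim that $q>1/(4\epsilon^2)$. Suppose not. Let $E=(-\infty,1/(2\epsilon)]\cup\{x_1,\ldots,x_n\}$, and define $f_0$ by
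\begin{align*}
f_0'(x)=-\max\{\epsilon-\operatorname{dist}(x,E),\,0\}.
\end{align*}
This derivative is $1$-Lipschitz and non-positive, and
\begin{align*}
f_0(0)-\inf f_0=\int_0^\infty|f_0'|\le\frac12+\frac{\epsilon^2}2+q\epsilon^2<1.
\end{align*}
The synchronous run on $f_0$ visits $x_1,\ldots,x_n$, and $f_0'=-\epsilon$ at each of them. So $J(1)\ge n\epsilon^2=2J(1)$, a contradiction.

Now take $f(x)=\frac12(x-\epsilon)^2$, with $r(k)=1$ for $k\le n$ and $r(k)=k$ afterwards. This is an $n$-schedule. The first $n$ inputs equal $f'(0)=-\epsilon$, so the method visits the same points. At $q$ of these iterations, $f'(x_k)>1/(2\epsilon)-\epsilon\ge1/(4\epsilon)$. Hence $J(n)\ge1/(64\epsilon^4)$, which is the claimed bound.
\end{proof}

By Theorem~\ref{thm:upper}, AdaGrad has $J(n)=O(n^2\log^2(2n))$. Thus no single deterministic method improves on its growth in $n$ by more than a factor $\log^2n$. This covers every deterministic state-space controller driven by the gradient, including those with momentum. Comparison with~\eqref{eqn:tuned} shows that not knowing $n$ squares the dependence on it, up to logarithms.

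\section{Asynchronous AdaGrad with Stochastic Gradients}
\label{sec:noise}

\subsection{Description of the Stochastic Model}

We take $\alpha=1/2$ and fix an $n$-schedule that does not depend on the noise. The server runs~\eqref{eqn:algo} with $g_k=h_k+\xi_k$. Let $\E_k$ denote expectation conditional on $\xi_1,\ldots,\xi_{k-1}$.

\begin{assumption}\label{as:3}
There is $\sigma>0$ such that $\E_k\,\xi_{k,i}=0$ and $\E_k\,\xi_{k,i}^2\le\sigma^2$ for all $k$ and $i$.
\end{assumption}

\subsection{Convergence of Stochastic AdaGrad}

\begin{theorem}\label{thm:noise}
Let Assumptions~\ref{as:1}--\ref{as:3} hold. For $K\ge1$, define
\begin{align*}
\Lambda&=\log\Big(1+\frac{K}{v_0}\Big(\sigma^2+\big(\norm{\nabla f(x_1)}+L\eta\sqrt d\,K\big)^2\Big)\Big),\\
R&=\frac{4\Delta}\eta+d\Lambda\Big(2L\eta+8\sigma+\frac{136\,n^2L^2\eta^2}{\sqrt{v_0}}\Big).
\end{align*}
Then, for every $n$-schedule,
\begin{align}
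\Big(\frac1K\sum_{k=1}^K\E\norm{\nabla f(x_k)}\Big)^2\le\frac{2R\sigma\sqrt{3d}}{\sqrt K}+\frac{2R^2+2R\sqrt{v_0}}K. \label{eqn:noise}
\end{align}
\end{theorem}

\begin{proof}
We combine Lemma~\ref{lem:interp} with the surrogate step-size of~\cite{ward2019}. Since $|p_{k,i}|\le\eta$, both $\norm{G_k}$ and $\norm{h_k}$ are at most $\norm{G_1}+L\eta\sqrt dK$ for $k\le K$. So all expectations below are finite. The first inequality in~\eqref{eqn:Q} and Jensen's inequality give $\E Q_K\le\eta^2d\Lambda$.

Fix a coordinate and drop its index. Let $\tilde v_k=v_{k-1}+h_k^2+\sigma^2$ and $\tilde s_k=\eta/\sqrt{\tilde v_k}$. These quantities, like $G_k$ and $h_k$, are determined by $\xi_1,\ldots,\xi_{k-1}$. The triangle inequality for the vectors $(\sqrt{v_{k-1}},h_k,\sigma)$ and $(\sqrt{v_{k-1}},g_k,0)$ gives $|\sqrt{\tilde v_k}-\sqrt{v_k}|\le\sqrt{\xi_k^2+\sigma^2}$. Hence
\begin{align*}
|s_k-\tilde s_k|\,|g_k|\le|p_k|\sqrt{(\xi_k^2+\sigma^2)/\tilde v_k}.
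\end{align*}
By the inequalities of Cauchy--Schwarz and Young, and since $\tilde v_k\ge\sigma^2$,
\begin{align*}
\E_k[G_kp_k]\le-\tilde s_kG_kh_k+|G_k|\sqrt{\frac{2\sigma^2\,\E_kp_k^2}{\tilde v_k}}\le-\tilde s_kG_kh_k+\frac{\tilde s_kG_k^2}4+\frac{2\sigma}\eta\E_kp_k^2 .
\end{align*}
Lemma~\ref{lem:interp} gives $-G_kh_k=\frac12\big((G_k-h_k)^2-G_k^2-h_k^2\big)\le a_k^2+b_k^2-\frac12(G_k^2+h_k^2)$. Therefore
\begin{align}
\E_k[G_kp_k]\le-\frac{\tilde s_kG_k^2}4-\frac{\tilde s_kh_k^2}2+\tilde s_ka_k^2+\frac{\eta\,b_k^2}{\sqrt{v_0}}+\frac{2\sigma}\eta\E_kp_k^2. \label{eqn:onestep}
\end{align}

The sequence $\tilde s_k$ need not be monotone. However, for $l<k$ the triangle inequality gives
\begin{align*}
\sqrt{\tilde v_l}\le\sqrt{v_l+\sigma^2}+|\xi_l|\le(1+|\xi_l|/\sigma)\sqrt{v_l+\sigma^2}\le(1+|\xi_l|/\sigma)\sqrt{\tilde v_k}.
\end{align*}
So $\tilde s_k\le(1+|\xi_l|/\sigma)\tilde s_l$. By~\eqref{eqn:count} and $\E_l|\xi_l|\le\sigma$,
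\begin{align*}
\E\sum_{k\le K}\tilde s_ka_k^2\le\frac18\,\E\sum_{l\le K}(1+|\xi_l|/\sigma)\,\tilde s_lh_l^2\le\frac14\,\E\sum_{l\le K}\tilde s_lh_l^2 .
\end{align*}
Now sum~\eqref{eqn:onestep} over iterations and coordinates. Using smoothness and~\eqref{eqn:bsum}, we obtain
\begin{align*}
\frac\eta4\,\E\sum_{k\le K}\sum_i\frac{G_{k,i}^2+h_{k,i}^2}{\sqrt{\tilde v_{k,i}}}\le\Delta+\Big(\frac L2+\frac{2\sigma}\eta+\frac{34n^2L^2\eta}{\sqrt{v_0}}\Big)\E Q_K\le\frac{\eta R}4 .
\end{align*}

Let $S=\sum_{k\le K}(\norm{G_k}^2+\norm{h_k}^2)$ and $Z=v_0+\sigma^2+2\sum_{k\le K}\norm{\xi_k}^2$. Then $\tilde v_{k,i}\le2S+Z$, so $\E[S/\sqrt{2S+Z}]\le R$. By the Cauchy--Schwarz inequality,
\begin{align*}
(\E\sqrt S)^2\le R\,\E\sqrt{2S+Z}\le\sqrt2R\,\E\sqrt S+R\sqrt{\E Z}.
\end{align*}
It follows that $(\E\sqrt S)^2\le2R^2+2R\sqrt{\E Z}$. Since $\E Z\le v_0+3dK\sigma^2$ and $\frac1K\sum_{k\le K}\norm{G_k}\le\sqrt{S/K}$, this proves~\eqref{eqn:noise}.
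\end{proof}

Theorem~\ref{thm:noise} holds for every $\eta$ and $v_0$. If the number of workers is known, the choice $v_0=n^4$ bounds $R$ uniformly in $n$. Asynchrony then contributes only the lower-order term $2Rn^2/K$. This choice uses no knowledge of $L$, $\Delta$, $\sigma$, $K$ or the delays. The corresponding term for a fully tuned constant step-size is smaller, of order $n/K$~\cite{constant2026}.

\section{Conclusion}

The energy argument of~\cite{cc2021} extends to arbitrary delays, with an error term governed by the number of gradients in flight. Matching instances show that this term gives the exact complexity of G-AdaGrad in the number of workers, and the exact conditions for its convergence. Under asynchrony the best exponent is the original one, $\alpha=1/2$.

Our model assumes that all workers evaluate the same objective and that each reads a complete past estimate. We have not optimized the dependence on $d$, and we do not claim that the stochastic bound is tight. Theorem~\ref{thm:all} concerns deterministic methods and the sum of squared gradients. It does not cover randomized methods, or methods judged only by their best iterate. Closing the remaining factor $\log^2n$, and treating methods such as Adam whose step-sizes can increase, are left for future work.

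\end{document}
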